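\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage[text={6.4in,9.4in},centering]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\epf}{\hfill\rule{6pt}{6pt}\medskip}
\newcommand{\lca}{\operatorname{lca}}
\newcommand{\RX}{{\bf R}_X}
\newcommand{\BRX}{{\bf BR}_X}

\begin{document}
\begin{frontmatter}

\title{Sharp hardness results for the normalized equidistant minimum
evolution problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The clustering method UPGMA greedily minimizes the normalized equidistant
minimum evolution (NEME) score of a rooted tree. If the input is an
ultrametric, a binary tree of minimum score can be read off from it. We show
that, in contrast, the NEME problem over all rooted trees is NP-complete even
for ultrametrics whose only non-zero values are 1 and 2. For non-negative
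dissimilarities on $n$ elements, with no triangle inequality assumed, we prove
that the worst-case approximation ratio of UPGMA is $(1/4+o(1))n$. Unless P
equals NP, no polynomial time algorithm achieves ratio $n^{1-\varepsilon}$ on
these inputs for any fixed $\varepsilon>0$, whether or not the trees must be
binary. Finally, we show that the safety radius of NEME over binary trees is
$\Theta(1/n)$. The results on UPGMA and on the safety radius confirm two
conjectures of Moulton, Spillner and Wu.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Hierarchical clustering turns a dissimilarity $D$ on a set $X$ of $n$ objects
into a rooted tree with leaf set $X$. A standard method for this task is UPGMA,
or average linkage \cite{SM}, which repeatedly merges two clusters at smallest
average dissimilarity. Moulton, Spillner and Wu \cite{MSW} identified an
objective function behind this rule. Given a rooted tree, one fits edge weights
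to $D$ by least squares, subject to all root-to-leaf paths having total weight
zero, and then adds up the weights. The sum is the \emph{normalized equidistant
minimum evolution} (NEME) score, and the NEME problem asks for a rooted tree of
minimum score.

The ideal inputs for hierarchical clustering are the ultrametrics, which
correspond to error-free data under a molecular clock. For these, the tree that
generated the data has minimum NEME score among binary trees
\cite[Theorem~4]{MSW}, although a non-binary tree may have a smaller score
\cite[Lemma~5]{MSW}. Here we show that this last phenomenon makes the NEME
problem intractable on the simplest non-trivial ultrametrics, those that merely
record a partition of $X$. We also determine how far the approximation ratio of
UPGMA can be improved upon, and how much noise the NEME criterion tolerates.

\subsection{Related work}

The closest earlier work is \cite{MSW}, whose results we quote with the
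numbering of the arXiv version. It is shown there that finding an optimal
\emph{binary} tree is NP-hard for metrics with $O(\log n)$ different values
(Theorem~8), and that for metrics this problem can be approximated within
$O(\log^2n)$ (Theorem~12). For non-negative dissimilarities every tree is within
a factor $n^2/4$ of the optimum (Lemma~1), and UPGMA can be off by a factor
$n/4$ (Lemma~9). That paper ends with two conjectures: that UPGMA has ratio
$O(n)$, and that the safety radius of NEME tends to zero. Roch \cite{Roch}
studies a wider class of length-based objectives and their connection with
greedy clustering methods.

For unrooted trees, minimum evolution with integer edge lengths is NP-hard
\cite{BMSW}, and balanced minimum evolution is NP-hard to approximate within
$c^n$ for some $c>1$ \cite{FJ}. The safety radius, which goes back to Atteson
\cite{Att}, is $1/2$ for balanced minimum evolution and tends to zero for
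ordinary least squares minimum evolution \cite{PGG}. In the rooted setting UPGMA
has safety radius~1 \cite{GM}.

Our inapproximability proof starts from graph coloring, as do the reductions in
\cite{FJ,MSW}. An ultrametric with two values has no room for a graph, since it
is described by a list of class sizes, and so for ultrametrics we start from a
numerical matching problem. A problem of this type is also used in \cite{PP} to
prove the hardness of a different tree optimization problem, that of balancing a
mobile.

\subsection{Our results and organization}

Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:partition} we prove
a lower bound on the score of any rooted tree when the input records a partition.
The bound has an explicit remainder term, which controls the shape of nearly
optimal trees. In Section~\ref{sec:hard} we use it to prove our main result: over
all rooted trees, the NEME problem is NP-complete for ultrametrics with non-zero
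values in $\{1,2\}$ (Theorem~\ref{thm:main}). The number of values cannot be
reduced, because with one non-zero value all trees have the same score.

In Section~\ref{sec:approx} we consider arbitrary non-negative dissimilarities.
We show that UPGMA has ratio at most $n/2$, and that its worst-case ratio is
$(1/4+o(1))n$ (Theorem~\ref{thm:upgma}). We then show that no polynomial time
algorithm improves the exponent of $n$ unless P equals NP
(Theorem~\ref{thm:inapprox}). In Section~\ref{sec:radius} we prove that the
safety radius of NEME over binary trees lies between $1/(2n)$ and $4/n$
(Theorem~\ref{thm:radius}). Section~\ref{sec:end} lists some open problems.

\section{Preliminaries}
\label{sec:prelim}

A \emph{dissimilarity} on a set $X$ with $n\ge2$ elements is a symmetric map
$D:X\times X\to\mathbb R$ that is zero on the diagonal. It is an
\emph{ultrametric} if $D(x,z)\le\max\{D(x,y),D(y,z)\}$ for all $x,y,z\in X$.
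Following \cite{MSW}, we let $\RX$ be the set of rooted trees with leaf set $X$
in which the root $\rho$ has one child and each \emph{interior} vertex, that is,
each vertex outside $X\cup\{\rho\}$, has at least two children. The subset $\BRX$
consists of the \emph{binary} trees, whose interior vertices have exactly two
children.

The \emph{cluster} $C(v)$ of a vertex $v$ is the set of leaves at or below $v$,
and $n_v=|C(v)|$. For an interior vertex $v$, let $k_v$ be its number of
children, let $P_v$ be the number of unordered pairs of leaves whose lowest
common ancestor is $v$, and let $\beta_v$ be the mean of $D$ over these pairs.
Put
\[
w_v=\frac{k_v-1}{P_v}\qquad\text{and}\qquad c_v=(k_v-1)\beta_v .
\]
The least squares fit places $v$ at height $\beta_v/2$. By
\cite[Section~3]{MSW}, the NEME score of $T\in\RX$ is $\sigma_D(T)=L_D(T)/2$,
where
\begin{equation}\label{eq:L}
L_D(T)=\sum_{v\text{ interior}}c_v
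=\sum_{\{x,y\}\in\binom X2}w_{\lca(x,y)}D(x,y).
\end{equation}
We work with $L_D$ throughout. The decision problem is as follows.

\medskip\noindent
{\bf Problem} NEME\\
{\bf Instance:} A rational dissimilarity $D$ on $X$ and a rational number $p$.\\
{\bf Question:} Is $\sigma_D(T)\le p$ for some $T\in\RX$?
\medskip

By (\ref{eq:L}) this problem is in NP. An ultrametric $D$ is \emph{generic}, and
is \emph{represented} by $T\in\BRX$, if $D(x,y)=2h(\lca(x,y))$ for all $x\ne y$,
where $h(u)>h(v)$ whenever an interior vertex $u$ is the parent of an interior
vertex $v$. The difference $h(u)-h(v)$ is the weight of the \emph{interior edge}
$uv$.

\begin{lemma}\label{lem:basic}
Let $T\in\RX$.
\begin{itemize}
\item[{\rm(i)}] Let $U$ be a set of interior vertices that contains all interior
ancestors of its members. Then there are $1+\sum_{v\in U}(k_v-1)$ topmost
vertices outside $U\cup\{\rho\}$, and their clusters partition $X$.
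\item[{\rm(ii)}] Every interior vertex $v$ satisfies $w_v\ge4/n_v^2$.
\item[{\rm(iii)}] If $u$ is a child of an interior vertex $v$, then
$P_v\le n_v(n_v-n_u)$.
\end{itemize}
\end{lemma}

\pf
For (i), start with the partition $\{X\}$ and process $U$ from the top, each time
replacing $C(v)$ by the clusters of the $k_v$ children of $v$. For (ii), summing
over the children $u$ of $v$ gives
$2P_v=n_v^2-\sum_un_u^2\le n_v^2(k_v-1)/k_v$, so that $w_v\ge2k_v/n_v^2$. For
(iii), each pair counted by $P_v$ has an element in $C(v)-C(u)$.
\epf

In particular, $\sum_v(k_v-1)=n-1$. So adding 1 to all off-diagonal values of $D$
adds $n-1$ to $L_D(T)$ for every $T$, and does not change the optimal trees.

\section{The NEME score for a partition}
\label{sec:partition}

In this section and the next, $X$ is partitioned into \emph{classes}. A pair of
elements is \emph{mixed} if they lie in different classes, and $D$ is the
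ultrametric that is 1 on mixed pairs and 0 on all others.

The following example shows the effect that we shall exploit. Suppose there are
two classes, one of even size $N$ and one consisting of a single element $x$.
Every binary tree has $L_D\ge1$, because of the parent of $x$. Now take a vertex
with three children, whose clusters are $\{x\}$ and two halves of the large
class. This gives $L_D=2N/(N+N^2/4)<8/N$. Thus a small class can be attached
cheaply to a large one, provided the large one is cut evenly.

We need to know that classes of nearly equal size cannot profit from one another
in this way. For a non-empty set $C\subseteq X$, let $s(C)$ be the probability
that two independent uniformly random elements of $C$ lie in the same class. This
is Simpson's index of concentration \cite{Sim}. It is at most the fraction of $C$
taken up by its most frequent class. For an interior vertex $v$ put
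$y_v=(k_v-1)(1-\beta_v)\ge0$, so that $c_v+y_v=k_v-1$.

\begin{lemma}\label{lem:simpson}
For every $T\in\RX$,
\[
L_D(T)\ \ge\ \frac1{s(X)}-1+\sum_{v\text{ \rm interior}}\frac{c_vy_v}{1+y_v}.
\]
\end{lemma}

\pf
Write $e(C)=1/s(C)-1$. Fix an interior vertex $v$, and let $C_1,\dots,C_k$ be the
clusters of its children. Put $\lambda_i=|C_i|/n_v$, $s_i=s(C_i)$,
$t_i=\lambda_is_i$, $\tau=\sum_it_i$ and $\gamma=1-\beta_v$. Since
$t_i\le\lambda_i$, we have
\begin{align*}
s(C(v))&=\sum_i\lambda_i^2s_i+\gamma\sum_{i\ne j}\lambda_i\lambda_j\\
&\ge(1-\gamma)\sum_it_i^2+\gamma\tau^2+\sum_i\lambda_i^2s_i(1-s_i)\\
&\ge\frac{1+y_v}{k}\,\tau^2+\sum_i\lambda_i^2s_i(1-s_i).
\end{align*}
The Cauchy--Schwarz inequality now gives
\[
1=\Big(\tau+\sum_i\lambda_i(1-s_i)\Big)^2
\le s(C(v))\Big(\frac k{1+y_v}+\sum_i\frac{1-s_i}{s_i}\Big).
\]
Equivalently, $e(C(v))\le c_v/(1+y_v)+\sum_ie(C_i)$. As $e$ vanishes on
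singletons, summing over $v$ yields $e(X)\le\sum_vc_v/(1+y_v)$, which is the
claim.
\epf

\begin{lemma}\label{lem:pure}
Every interior vertex $v$ satisfies $1-s(C(v))\le3\beta_v$.
\end{lemma}

\pf
Let $u$ be a child of $v$. By Lemma~\ref{lem:basic}(iii), at most
$\beta_vn_v(n_v-n_u)$ mixed pairs join $C(u)$ to $C(v)-C(u)$. Averaging
$D(x,x')\le D(x,z)+D(x',z)$ over $z\in C(v)-C(u)$, we obtain
$\sum_{x,x'\in C(u)}D(x,x')\le2\beta_vn_vn_u$. Hence the number
$(1-s(C(v)))n_v^2$ of ordered mixed pairs in $C(v)$ is at most
$2\beta_vn_v^2+2\beta_vP_v\le3\beta_vn_v^2$.
\epf

\section{The NEME problem is NP-complete for ultrametrics}
\label{sec:hard}

We reduce from the following problem.

\medskip\noindent
\textsc{Input}: Positive integers $b_1,\dots,b_{2g}$ and $z_1,\dots,z_g$, written
in unary, with $g\ge2$.\\
\textsc{Question}: Can $b_1,\dots,b_{2g}$ be arranged in pairs
$(p_1,q_1),\dots,(p_g,q_g)$ so that $p_j+q_j=z_j$ for all $j$?
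\medskip

Any arrangement $\pi=((p_j,q_j))_{j=1}^g$, whatever its sums, will be called a
\emph{pairing}. If the $b_i$ come in two lists of length $g$ and each pair must
use one number from each list, this is \textsc{Numerical Matching with Target
Sums}, which is strongly NP-complete \cite[Problem SP17]{GJ}. That constraint
holds automatically once we add, to all numbers in the first list and to all
targets, an integer exceeding the sum of all input numbers. So our version is
NP-complete too.

Given an instance, put
\[
B=g+\sum_ib_i+\sum_jz_j,\qquad a=B^6,\qquad M=4a^7,\qquad
M_j=M\Big(1+\frac{5z_j}{4a}\Big),\qquad\delta=a^{-3}.
\]
The set $X$ consists of the following $4g$ classes:
\begin{itemize}
\item[(a)] \emph{hosts} $H_1,\dots,H_g$, of the integer sizes $M_1,\dots,M_g$;
\item[(b)] $g$ \emph{large guests}, each of size $a$;
\item[(c)] $2g$ \emph{small guests}, of sizes $b_1,\dots,b_{2g}$.
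\end{itemize}
Thus $n=O(BM)$ is polynomial in the input length, and the guests have $m=O(Ba)$
elements in total. In this section all implied constants are absolute, and
$o(\cdot)$ refers to $B\to\infty$, uniformly over instances. We assume that $B$
exceeds a suitable absolute constant, since the finitely many other instances can
be solved directly.

The idea is that an optimal tree cuts each host in two to accommodate a large
guest, and cuts each half again to accommodate a small guest. Up to a small
error, a host $H_j$ with small guests of sizes $p$ and $q$ will then contribute
$F(p,q)/M_j$, where
\[
F(p,q)=\min_{0<\mu<1}\Big(\frac{2a+10p}{\mu}+\frac{2a+10q}{1-\mu}\Big)
=\big(\sqrt{2a+10p}+\sqrt{2a+10q}\big)^2 .
\]
For a pairing $\pi$ put $\Phi(\pi)=\sum_jF(p_j,q_j)/M_j$. We first check that
$\Phi$ detects solutions of the matching problem.

\begin{lemma}\label{lem:phi}
Let $K=8ga+20\sum_ib_i-10\sum_jz_j-\frac{25}a\sum_ib_i^2$. For every pairing
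$\pi$,
\[
M\Phi(\pi)=K+\frac{25}{2a}\sum_{j=1}^g(p_j+q_j-z_j)^2+o(1/a).
\]
\end{lemma}

\pf
Expanding the square in the definition of $F$ shows that
\begin{equation}\label{eq:F}
F(p,q)=8a+20(p+q)-\frac{100(p-q)^2}{F(p,q)} .
\end{equation}
Write $p,q,z$ for $p_j,q_j,z_j$. As $F(p,q)=8a+O(B)$, the fraction in
(\ref{eq:F}) equals $25(p-q)^2/(2a)+O(B^3/a^2)$. Also,
\[
\frac M{M_j}=1-\frac{5z}{4a}+\frac{25z^2}{16a^2}+O(B^3/a^3).
\]
Multiplying, and using $(p-q)^2=2p^2+2q^2-(p+q)^2$, we get
\[
\frac{M}{M_j}F(p,q)=8a+20(p+q)-10z-\frac{25}a(p^2+q^2)
+\frac{25}{2a}(p+q-z)^2+O(B^3/a^2).
\]
Now sum over $j$, and note that $B^4/a^2=o(1/a)$.
\epf

\begin{lemma}\label{lem:upper}
For every pairing $\pi$ there is a tree $T_\pi\in\RX$ with
\[
L_D(T_\pi)=g-1+\Phi(\pi)+o(1/(aM)).
\]
\end{lemma}

\pf
Fix $j$, and let $\mu=1/2+o(1)$ attain the minimum that defines $F(p_j,q_j)$. Cut
$H_j$ into two pieces of size $\mu M_j/2+O(1)$ and two pieces of size
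$(1-\mu)M_j/2+O(1)$. Each piece and each guest becomes a cluster, whose subtree
is a star or a single leaf. Create a vertex $u_j$ whose three children are the
first two pieces and the small guest of size $p_j$. Create $u_j'$ likewise from
the other two pieces and the small guest of size $q_j$. Then create a vertex
$r_j$ whose three children are $u_j$, $u_j'$ and the $j$th large guest. Finally,
give $r_1,\dots,r_g$ a common parent, which is the child of $\rho$.

This last vertex contributes $g-1$ to $L_D$, and the stars contribute nothing. At
$r_j$ we have $P_{r_j}=\mu(1-\mu)M_j^2+O(aM)$, and
$(a+(1-\mu)p_j+\mu q_j)M_j+O(a^2)$ of these pairs are mixed. At $u_j$ we have
$P_{u_j}=\mu^2M_j^2/4+O(aM)$, and $p_j\mu M_j+O(a^2)$ of these pairs are mixed.
The vertex $u_j'$ is analogous. So these three vertices contribute
\[
\frac1{M_j}\Big(\frac{2a}{\mu(1-\mu)}+\frac{2p_j}\mu+\frac{2q_j}{1-\mu}
+\frac{8p_j}\mu+\frac{8q_j}{1-\mu}\Big)+O\Big(\frac{a^2}{M^2}\Big)
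=\frac{F(p_j,q_j)}{M_j}+O\Big(\frac{a^2}{M^2}\Big).
\]
The errors add up to $O(Ba^2/M^2)=o(1/(aM))$.
\epf

The next three lemmas show that no tree does appreciably better. For these, fix a
tree $T\in\RX$ that minimizes $L_D$. From Lemma~\ref{lem:upper},
Equation~(\ref{eq:F}) and $M_j\ge M$ we obtain
\begin{equation}\label{eq:budget}
L_D(T)\le g-1+\sum_j\frac{8a}{M_j}+\frac{20\sum_ib_i+o(1)}M=g-1+O(Ba/M).
\end{equation}

\begin{lemma}\label{lem:structure}
There are vertices $r_1,\dots,r_g$ of $T$ whose clusters $C_j=C(r_j)$ partition
$X$ and have the following properties.
\begin{itemize}
\item[{\rm(i)}] $\sum_j|C_j-H_j|\le a^2$. In particular, $|C_j|$ and
$|C_j\cap H_j|$ differ from $M_j$ by at most $a^2$.
\item[{\rm(ii)}] $c_v\le a^2/M$ for each interior vertex $v$ at or below some
$r_j$.
\item[{\rm(iii)}] For $x\in C_j-H_j$ put
$\ell(x)=\sum_{y\in C_j\cap H_j}w_{\lca(x,y)}$. Then
\[
L_D(T)\ge g-1+\sum_{x\text{ \rm in a guest}}\ell(x)-o(1/(aM)).
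\]
\end{itemize}
\end{lemma}

\pf
We first locate the hosts approximately. We have
$1/s(X)\ge gM/\max_jM_j\ge g-5B^2/(4a)$. Put $\eta=2B^2/a$. Then
(\ref{eq:budget}) and Lemma~\ref{lem:simpson} give
\begin{equation}\label{eq:slack}
L_D(T)\le g-1+\eta\qquad\text{and}\qquad\sum_v\frac{c_vy_v}{1+y_v}\le\eta .
\end{equation}
Let $U$ be the set of interior vertices $v$ such that $y_u<1/2$ holds for $u=v$
and for every interior ancestor $u$ of $v$. For $v\in U$ we have $c_v>1/2$, so
its summand in (\ref{eq:slack}) is at least $y_v/3$. Therefore
\[
\sum_{v\in U}(k_v-1)=\sum_{v\in U}(c_v+y_v)\le g-1+4\eta<g .
\]
By Lemma~\ref{lem:basic}(i), the topmost vertices outside $U\cup\{\rho\}$
partition $X$ into at most $g$ clusters. Such a vertex $r$ is a leaf or has
$y_r\ge1/2$. In the second case $\beta_r\le c_r\le3\eta$ by (\ref{eq:slack}). In
both cases $s(C(r))\ge1-9\eta$, using Lemma~\ref{lem:pure}. Thus all but at most
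$9\eta n=o(M)$ elements of $X$ belong to the majority class of their cluster.
Each host has at least $M$ elements, so it is the majority class of some cluster.
Hence there are exactly $g$ clusters, $\sum_{v\in U}(k_v-1)=g-1$, and we may
number the clusters $C_j=C(r_j)$ so that $\sum_j|C_j-H_j|=o(M)$.

We now sharpen this estimate. Call an element of $H_j-C_j$ a \emph{stray}, and
let $f$ be the total number of strays, so that $\sum_j|C_j-H_j|=m+f$. Every child
of a vertex $v\in U$ has a cluster of size at least $(1-o(1))M$, which implies
$w_v\le(1+o(1))/M^2$. A pair that is not mixed and has its lowest common ancestor
in $U$ either lies in a guest or contains a stray. There are at most
$m^2+f\max_jM_j$ such pairs. Consequently
\begin{equation}\label{eq:top}
\sum_{v\in U}c_v\ge g-1-\frac{2f}M-\frac{2m^2}{M^2}.
\end{equation}
On the other hand, by Lemma~\ref{lem:basic}(ii) each stray $x\in C_j$ has
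$\ell(x)\ge4|C_j\cap H_j|/|C_j|^2\ge3/M$. The sums $\ell(x)$ involve disjoint
sets of mixed pairs, none of which has its lowest common ancestor in $U$. So
\[
L_D(T)\ge g-1+\frac fM+\sum_{x\text{ in a guest}}\ell(x)-\frac{2m^2}{M^2}.
\]
This proves (iii). Together with (\ref{eq:budget}) it gives $f=O(Ba)$, and (i)
follows. Subtracting (\ref{eq:top}) from (\ref{eq:budget}) now shows that
$\sum_{v\notin U}c_v=O(Ba/M)$, which proves (ii).
\epf

We do not assume that the guests are clusters of $T$. Instead, in each guest $G$
we choose an element $x_G$ that minimizes $\ell$, and put $\ell(G)=\ell(x_G)$.
Let $v(G)$ be the lowest ancestor of $x_G$ whose cluster is not contained in $G$.
If $x_G\in C_j$, then $v(G)$ lies at or below $r_j$. We say that $G$ is
\emph{seated} at a vertex $u$ if $v(G)=u$, $k_u=3$, and no other guest $G'$ has
$v(G')=u$. By definition, at most one guest is seated at any vertex.

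\begin{lemma}\label{lem:seat}
Let $G$ be a guest with $x_G\in C_j$, and let $u$ be a vertex on the path from
$v(G)$ to $r_j$, ends included. Put
$\ell_u(G)=\sum_{y\in C(u)\cap H_j}w_{\lca(x_G,y)}$. Then
$\ell_u(G)\ge(8-O(\delta))/n_u$. If $G$ is not seated at $u$, then
$\ell_u(G)\ge(9-O(\delta))/n_u$.
\end{lemma}

\pf
The cluster of any vertex $v$ on the path meets at least two classes. Hence, by
Lemmas~\ref{lem:pure} and~\ref{lem:structure}(ii),
$1/n_v\le1-s(C(v))\le3c_v\le3a^2/M$. So $n_v\ge a^5$, and
\begin{equation}\label{eq:few}
|C(v)-H_j|\le a^2\le\delta n_v .
\end{equation}

First let $v=v(G)$, and let $t\ge1$ be the number of guests $G'$ with $v(G')=v$.
Each of them contains the cluster of a child of $v$. These $t$ children are
distinct, and by (\ref{eq:few}) their clusters have at most $\delta n_v$ elements
in total. So $v$ has $h=k_v-t\ge1$ further children, and
$P_v\le(\frac{h-1}{2h}+\delta)n_v^2$. It follows that
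\[
n_v\ell_v(G)=n_vw_v|C(v)\cap H_j|
\ge(1-\delta)\,\frac{h+t-1}{\frac{h-1}{2h}+\delta}.
\]
If $h=1$, the right-hand side exceeds 9. If $h\ge2$, it is at least
$(1-O(\delta))\cdot2h(h+t-1)/(h-1)$. The second factor equals 8 for
$(h,t)=(2,1)$, which is the case in which $G$ is seated at $v$, and is at least 9
otherwise. This proves the lemma for $u=v(G)$.

Now let $u\ne v(G)$, let $u'$ be the child of $u$ on the path, and put
$R=C(u)-C(u')$. By Lemma~\ref{lem:basic}(iii), $w_u\ge1/(n_u|R|)$. We claim that
$|R-H_j|\le\delta|R|$. If $|R|\ge n_{u'}$, this holds because
$|R-H_j|\le a^2\le\delta n_{u'}$. Otherwise (\ref{eq:few}) gives
$|C(u')\cap H_j|\ge n_u/3$, and so
\[
\frac{a^2}M\ge c_u\ge w_u\,|R-H_j|\,\frac{n_u}3\ge\frac{|R-H_j|}{3|R|},
\]
which again proves the claim. Therefore
\[
\ell_u(G)\ge\ell_{v(G)}(G)+w_u|R\cap H_j|
\ge\frac{8-O(\delta)}{n_u}+\frac{1-\delta}{n_u},
\]
as required.
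\epf

\begin{lemma}\label{lem:lower}
There is a pairing $\pi$ with $L_D(T)\ge g-1+\Phi(\pi)-o(1/(aM))$.
\end{lemma}

\pf
By (\ref{eq:budget}), Lemma~\ref{lem:structure}(iii) and the choice of the
elements $x_G$,
\begin{equation}\label{eq:guests}
\sum_{G\text{ guest}}|G|\,\ell(G)
\le\sum_j\frac{8a}{M_j}+\frac{20\sum_ib_i+o(1)}M\le\frac{8ga+O(B)}M .
\end{equation}

We begin with the large guests. Since $n_{r_j}=(1+O(B/a))M$,
Lemma~\ref{lem:seat} with $u=r_j$ gives $M\ell(G)\ge8-O(B/a)$ for every guest.
Using this in (\ref{eq:guests}) for all large guests but one, we see that each
large guest satisfies
\begin{equation}\label{eq:large}
M\ell(G)\le8+O(B^2/a).
\end{equation}
By Lemma~\ref{lem:seat} again, each large guest is seated at one of
$r_1,\dots,r_g$. So exactly one large guest $G_j$ is seated at each $r_j$.

One child of $r_j$ has its cluster inside $G_j$ and contains $x_{G_j}$. Let $u_j$
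and $u_j'$ be the other two, and put $N_j=n_{u_j}+n_{u_j'}$ and
$\mu_j=n_{u_j}/N_j$. Then $N_j=(1+O(\delta))M_j$ and
$P_{r_j}\le(\mu_j(1-\mu_j)+\delta)N_j^2$. Hence
\[
\ell(G_j)=w_{r_j}|C_j\cap H_j|
\ge\frac{2-O(\delta)}{(\mu_j(1-\mu_j)+\delta)M_j}.
\]
Comparison with (\ref{eq:large}) yields $\mu_j(1-\mu_j)\ge1/4-O(B^2/a)$, that is,
$\mu_j=1/2+O(B^{-2})$. In particular,
\begin{equation}\label{eq:root}
w_{r_j}\ge\frac{2-O(\delta)}{n_{u_j}n_{u_j'}}\qquad\text{and}\qquad
\ell(G_j)\ge\frac{2-O(\delta)}{\mu_j(1-\mu_j)M_j}\ge\frac{8-O(\delta)}{M_j}.
\end{equation}

Next let $G$ be a small guest. Then $x_G\in C(u)$, where $\{u,u'\}=\{u_j,u_j'\}$
for some $j$. Both $n_u$ and $n_{u'}$ are $(1/2+O(B^{-2}))M$. In particular,
$C(u)\not\subseteq G$, so $u$ lies on the path from $v(G)$ to $r_j$. By
Lemma~\ref{lem:seat} and (\ref{eq:root}),
\begin{equation}\label{eq:small}
\ell(G)\ge\ell_u(G)+w_{r_j}(n_{u'}-a^2)\ge\frac{10-O(\delta)}{n_u},
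\end{equation}
and 10 can be replaced by 11 if $G$ is not seated at $u$. If this happened for
some small guest, then (\ref{eq:root}) and (\ref{eq:small}) would give
\[
\sum_G|G|\,\ell(G)\ge\sum_j\frac{8a}{M_j}
+\frac{20\sum_ib_i+2-O(1/B)-O(\delta Ba)}M,
\]
contradicting (\ref{eq:guests}). So the $2g$ small guests are seated at the $2g$
vertices $u_j,u_j'$, one at each.

Let $p_j$ and $q_j$ be the sizes of the small guests seated at $u_j$ and $u_j'$.
This defines a pairing $\pi$. By (\ref{eq:root}) and (\ref{eq:small}),
\[
\sum_G|G|\,\ell(G)\ge\sum_j\frac{1-O(\delta)}{M_j}
\Big(\frac{2a}{\mu_j(1-\mu_j)}+\frac{10p_j}{\mu_j}+\frac{10q_j}{1-\mu_j}\Big)
\ge(1-O(\delta))\Phi(\pi).
\]
As $\delta\Phi(\pi)=O(B/(a^2M))=o(1/(aM))$, the lemma follows from
Lemma~\ref{lem:structure}(iii).
\epf

\begin{theorem}\label{thm:main}
The NEME problem over all rooted trees is NP-complete for ultrametrics whose
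off-diagonal values lie in $\{1,2\}$. Unless P equals NP, it has no fully
polynomial time approximation scheme on these inputs. It is also NP-complete for
generic ultrametrics with integer values in $O(n^4)$.
\end{theorem}

\pf
Put $L^*=\min\{L_D(T):T\in\RX\}$ and $L_0=g-1+K/M$. By Lemmas~\ref{lem:phi},
\ref{lem:upper} and~\ref{lem:lower}, we have $L^*\le L_0+1/(aM)$ if the matching
instance has a solution, and $L^*\ge L_0+12/(aM)$ if it has none. The gap between
these bounds is at least $11/n^2$.

Adding 1 to the off-diagonal values of $D$ gives an ultrametric $D'$ with values
1 and 2. The matching instance has a solution if and only if some $T\in\RX$ has
\[
\sigma_{D'}(T)\le\tfrac12\big(n-1+L_0+1/(aM)\big).
\]
This proves the first statement. Since $L_{D'}\le2n$ for all trees, a
$(1+n^{-3})$-approximation distinguishes the two cases, which proves the second.

For the third, choose $T_0\in\BRX$ in which every class is a cluster. For
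$x\ne y$ let $D_0(x,y)$ be the size of the smallest cluster of $T_0$ containing
$x$ and $y$. Then $n^4D+D_0$ is a generic ultrametric represented by $T_0$. The
gap for $n^4D$ is at least $11n^2$, whereas $0\le L_{D_0}\le n^2$ for all trees.
So the two cases remain separated.
\epf

The hardness is not caused by negative interior edge weights. In the trees
$T_\pi$, the value $\beta_v$ is 0 at the stars, positive and $O(B/M)$ at $u_j$
and $u_j'$, $(4+o(1))a/M$ at $r_j$, and 1 at the top. So all their interior edges
receive positive weight, and Theorem~\ref{thm:main} remains true if only trees
with this property are allowed.

\section{The limits of approximating the minimum NEME score}
\label{sec:approx}

We now turn to arbitrary non-negative dissimilarities. To bound the ratio of
UPGMA we count the pairs that its partitions separate.

\begin{lemma}\label{lem:separate}
Consider a partition of an $n$-element set into $k$ blocks, of which $t$ are
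singletons. The number $Q$ of pairs whose elements lie in different blocks
satisfies $Q\ge(k-1)\max\{n/2,\,n-t\}$.
\end{lemma}

\pf
If the block sizes are $n_1\ge\dots\ge n_k$, then
\[
Q=\frac12\sum_{i\ge2}n_i(n+n_1-n_i)\ge\frac n2\sum_{i\ge2}n_i .
\]
This is at least $(k-1)n/2$, and at least $(k-1)n$ if $t=0$. Applied to the
non-singleton blocks alone, the second bound gives at least $(k-t-1)(n-t)$ pairs.
Another $t(n-t)$ pairs join a singleton to a non-singleton block.
\epf

\begin{theorem}\label{thm:upgma}
For every non-negative dissimilarity on $n$ elements, and however ties are
broken, the NEME score of the UPGMA tree is at most $n/2$ times the minimum over
$\RX$. As $n\to\infty$, the worst-case ratio is $(1/4+o(1))n$.
\end{theorem}

\pf
Let $T$ be the UPGMA tree, let $T^*\in\RX$ be optimal, and let $W$ be the sum of
$D$ over all unordered pairs. By Lemma~\ref{lem:basic}(ii),
$L_D(T^*)\ge4W/n^2$.

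For $2\le k\le n$, consider the stage at which UPGMA has $k$ clusters. Let $t_k$
of them be singletons, let $Q_k$ be the number of separated pairs, and let $h_k$
be the average dissimilarity between the two clusters merged next. After a merge,
each new average is a convex combination of old ones. So
$h_2\ge\dots\ge h_n\ge h_{n+1}:=0$. Put $d_k=h_k-h_{k+1}\ge0$ and $Q_1=0$. Then
\[
L_D(T)=\sum_kh_k=\sum_k(k-1)d_k
\qquad\text{and}\qquad
W=\sum_kh_k(Q_k-Q_{k-1})=\sum_kQ_kd_k .
\]
Lemma~\ref{lem:separate} gives $L_D(T)\le2W/n\le\frac n2L_D(T^*)$.

For the asymptotic bound, put $t=\lceil n/(\ln n)^{1/3}\rceil$ and let $k^*$ be
the least $k\ge2$ with $t_k\ge t$. Applying Lemma~\ref{lem:separate} to the
stages $k<k^*$, we get
\begin{equation}\label{eq:upgma}
L_D(T)\le\frac W{n-t}+nh_{k^*}
\le\Big(\frac14+o(1)\Big)nL_D(T^*)+nh_{k^*} .
\end{equation}
The singletons at stage $k^*$ provide a set $S$ of $t$ elements whose pairwise
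dissimilarities are at least $h_{k^*}$.

For $\theta>0$, let $V_\theta$ be the set of interior vertices of $T^*$ with
$n^2w_v\le\theta$. Then
$\sum_{v\in V_\theta}(k_v-1)=\sum_{v\in V_\theta}w_vP_v\le\theta/2$. At each
$v\in V_\theta$, delete all but one of the edges to its children. This leaves at
most $1+\theta/2$ components, and two leaves in the same component have their
lowest common ancestor outside $V_\theta$. By convexity, at least
$t^2/(\theta+2)-t/2$ pairs $\{x,y\}\subseteq S$ therefore satisfy
$n^2w_{\lca(x,y)}>\theta$. Hence
\[
L_D(T^*)\ge\frac{h_{k^*}}{n^2}\int_0^t\Big(\frac{t^2}{\theta+2}-\frac t2\Big)
\,d\theta
=h_{k^*}\,\frac{t^2}{n^2}\Big(\ln\Big(1+\frac t2\Big)-\frac12\Big).
\]
The factor after $h_{k^*}$ tends to infinity with $n$, so (\ref{eq:upgma}) gives
the upper bound $(1/4+o(1))n$. Inputs with ratio at least $n/4$ exist for every
$n\ge3$ by \cite[Lemma~9]{MSW}.
\epf

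We now show that no efficient algorithm has a better exponent. For a graph $G$
with vertex set $X$, let $D_G$ be 1 on the edges of $G$ and 0 on all other pairs.
A binary tree in which the classes of an optimal coloring are clusters shows that
\begin{equation}\label{eq:chi}
\min\{L_{D_G}(T):T\in\BRX\}\le\chi(G)-1 .
\end{equation}
Conversely, any tree of small score, binary or not, reveals a large independent
set. The proof uses the heavy path decomposition of \cite{ST}.

\begin{lemma}\label{lem:independent}
Let $r$ be a positive integer with $4r\le n$, and put $\Lambda=\log_2(2n)$. Given
$G$ and a tree $T\in\RX$ with $L_{D_G}(T)<n/(2^{13}r^4\Lambda^2)$, one can find
an independent set of size at least $r$ in $G$ in polynomial time.
\end{lemma}

\pf
If $S\subseteq X$ spans $e$ edges, the minimum degree greedy algorithm finds an
independent set in $S$ that meets Tur\'an's bound $|S|^2/(2e+|S|)$ (see
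\cite{HR}). This is at least $r$ if $|S|\ge2r$ and $e\le|S|^2/(4r)$. Below we
construct, in polynomial time, $O(n)$ sets of size at least $2r$. It suffices to
derive a contradiction from the assumption that each such set $S$ spans more than
$|S|^2/(4r)$ edges.

Call a vertex $v\ne\rho$ \emph{big} if $n_v\ge2r$. Suppose that $q$ big vertices
have no big child. Their clusters are the first of our sets. They are disjoint,
and by Lemma~\ref{lem:basic}(ii) the edges inside each contribute at least $1/r$
to $L_{D_G}(T)$. So $q\le rL_{D_G}(T)<n/(32r^2)$.

At each interior vertex $v$ choose a child with a largest cluster, call it
\emph{heavy}, and call the other children \emph{light}. Let $m_v$ be the total
size of the clusters of the light children. The edges to heavy children partition
the vertices other than $\rho$ into \emph{heavy paths}. Let $N_\Pi$ be the size
of the cluster at the top of the heavy path $\Pi$. The cluster of a light child
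is at most half as large as that of its parent, so each leaf is counted in at
most $\Lambda$ of the numbers $N_\Pi$. Thus
\[
\sum_vm_v\le\sum_\Pi N_\Pi\le n\Lambda .
\]

By Lemma~\ref{lem:basic}(i), the big vertices have at least $n/(2r)-1\ge n/(4r)$
light children in total. Call a big vertex \emph{thin} if
$m_v\le8r\Lambda(k_v-1)$. The other big vertices have at most $n/(8r)$ light
children, so the thin ones have at least $n/(8r)$. For each heavy path $\Pi$,
form a set $S_\Pi$ by choosing one leaf from the cluster of each light child of
each thin vertex on $\Pi$. Then $\sum_\Pi|S_\Pi|\ge n/(8r)$.

The lowest big vertex on a heavy path has no big child, so at most $q$ of the
sets $S_\Pi$ are non-empty. Those with at least $2r$ elements, which are the rest
of our sets, therefore have total size at least $n/(8r)-2rq\ge n/(16r)$. The
lowest common ancestor of two elements of $S_\Pi$ is a thin vertex $v$ on $\Pi$.
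In particular, no pair lies in two of these sets. By Lemma~\ref{lem:basic}(iii),
$w_v\ge(k_v-1)/(n_vm_v)\ge1/(8r\Lambda N_\Pi)$. The Cauchy--Schwarz inequality
now gives
\[
L_{D_G}(T)\ge\sum_{\Pi:\,|S_\Pi|\ge2r}\frac{|S_\Pi|^2}{32r^2\Lambda N_\Pi}
\ge\frac{(n/(16r))^2}{32r^2\Lambda\cdot n\Lambda}=\frac n{2^{13}r^4\Lambda^2},
\]
a contradiction.
\epf

\begin{theorem}\label{thm:inapprox}
Fix $0<\varepsilon<1$. Unless P equals NP, no polynomial time algorithm finds,
for every $\{0,1\}$-valued dissimilarity $D$ on $n$ elements, a tree $T\in\RX$
with
\[
\sigma_D(T)\le n^{1-\varepsilon}\min\{\sigma_D(T'):T'\in\BRX\}.
\]
In particular, ratio $n^{1-\varepsilon}$ cannot then be achieved over $\RX$ or
over $\BRX$.
\end{theorem}

\pf
Zuckerman \cite{Z}, derandomizing a result of Feige and Kilian \cite{FK}, proved
that for each fixed $\varepsilon'>0$ it is NP-hard to approximate the chromatic
number of an $N$-vertex graph within $N^{1-\varepsilon'}$. Suppose that an
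algorithm as in the theorem exists. Let $G$ have $N$ vertices, with $N$ large,
and put $\kappa=\varepsilon/10$ and $r=\lceil N^\kappa\rceil$.

While $n\ge N^{1-\kappa}$ vertices are uncolored, run the algorithm on the
dissimilarity of the subgraph they induce. If the resulting tree satisfies the
hypothesis of Lemma~\ref{lem:independent}, give a new color to the independent
set found, and otherwise leave the loop. At the end, give each remaining vertex a
color of its own.

If $\chi(G)>N^\kappa$, this coloring is trivially within $N^{1-\kappa}$ of
optimal. If $\chi(G)\le N^\kappa$, then by (\ref{eq:chi}) every tree returned has
$L\le n^{1-\varepsilon}N^\kappa\le nN^{-8\kappa}$. Since
$2^{13}r^4\Lambda^2=O(N^{4\kappa}\log^2N)$, the lemma applies in every round, and
at most $2N^{1-\kappa}$ colors are used. In both cases we approximate $\chi(G)$
within $2N^{1-\kappa}\le N^{1-\kappa/2}$, so P equals NP.
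\epf

Adding 1 to the off-diagonal values turns a $\{0,1\}$-valued dissimilarity into a
metric with the same optimal trees. So finding an optimal binary tree is NP-hard
already for metrics with off-diagonal values in $\{1,2\}$. This reduces the
$O(\log n)$ values in \cite[Theorem~8]{MSW} to two.

\section{The safety radius of NEME}
\label{sec:radius}

Over $\RX$ the true tree can fail to be optimal even without noise, so we
restrict attention to binary trees. Let $D_0$ be a generic ultrametric on
$n\ge3$ elements, represented by a tree $T$ with smallest interior edge weight
$\omega$. The \emph{safety radius} $\varrho_n$ is the supremum of all $\varrho$
such that, for every such $D_0$ and every dissimilarity $D$ with
$\|D-D_0\|_\infty<\varrho\,\omega$, the tree $T$ is the unique minimizer of
$\sigma_D$ in $\BRX$.

\begin{theorem}\label{thm:radius}
For all $n\ge3$ we have $1/(2n)\le\varrho_n<4/n$.
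\end{theorem}

\pf
For the upper bound, partition $X$ into $A_1$, $A_2$ and $\{z\}$, with
$|A_1|=p=\lceil n/2\rceil-1$ and $|A_2|=q=\lfloor n/2\rfloor$. Fix binary
subtrees on $A_1$ and $A_2$. Complete them to a tree $T$ with cluster
$A_1\cup A_2$, and to a tree $T'$ with cluster $A_1\cup\{z\}$. Let $D_0$ be
represented by $T$ with heights $h(v)=n_v$, so that $\omega=1$. Obtain $D$ by
subtracting $\xi>0$ between $z$ and $A_1$, and adding $\xi$ between $A_2$ and
$A_1\cup\{z\}$. If $d$ is the value of $D$ between $z$ and $A_2$, then its value
is $d-2\xi$ between $z$ and $A_1$, and $d-2$ between $A_1$ and $A_2$. Hence
\[
L_D(T')-L_D(T)=\Big(2d-2\xi-\frac{2p}{p+1}\Big)-\Big(2d-2-\frac{2\xi p}{p+q}\Big)
=\frac2{p+1}-\frac{2\xi q}{p+q}.
\]
This is negative once $\xi>(n-1)/\lfloor n^2/4\rfloor$, and the latter number is
less than $4/n$.

For the lower bound, let $D_0$, $T$ and $\omega$ be arbitrary, and let
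$T'\in\BRX$ lack exactly $t\ge1$ clusters of $T$. For each interior edge of $T$,
let $S$ be the cluster below it and $\omega_S$ its weight. Let $J_S$ be the
dissimilarity that is 1 on pairs of distinct elements of $S$ and 0 elsewhere. Off
the diagonal, $D_0$ is a constant minus $\sum_S2\omega_SJ_S$.

In any binary tree exactly $|S|-1$ vertices have elements of $S$ below both
children, and each of them contributes at most 1 to $L_{J_S}$. In $T$ they all
contribute 1. If $S$ is not a cluster of $T'$, the highest of them in $T'$ has a
leaf outside $S$ below it, and so contributes at most $1-1/n$. It follows that
\[
L_{D_0}(T')-L_{D_0}(T)\ge2t\omega/n .
\]
For all but at most $2t$ interior vertices of $T$, the cluster of the vertex and
those of its children are clusters of $T'$. Each such vertex has a counterpart in
$T'$ that makes the same contribution for every dissimilarity. With $E=D-D_0$ we
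therefore have $|L_E(T')-L_E(T)|\le4t\|E\|_\infty$. So $L_D(T')>L_D(T)$ whenever
$\|E\|_\infty<\omega/(2n)$.
\epf

\section{Concluding remarks and open problems}
\label{sec:end}

In the worst case, little is gained by replacing UPGMA with a more careful
minimization of the NEME score. On non-negative dissimilarities no polynomial
time algorithm improves the exponent in its approximation ratio, unless P equals
NP. Exact minimization over binary trees has a safety radius that is smaller than
that of UPGMA by a factor of order $n$. Exact minimization over all rooted trees
is NP-hard even for error-free data.

We leave three questions open. First, Theorem~\ref{thm:main} excludes a fully
polynomial time approximation scheme for ultrametrics, but the inputs in
Theorem~\ref{thm:inapprox} need not satisfy the triangle inequality. Is there a
polynomial time approximation scheme over $\RX$ for ultrametrics? Second, our
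reduction uses an unbounded number of classes, of very different sizes. Is the
problem for partitions fixed-parameter tractable in the number of classes? Third,
does $n\varrho_n$ converge, and if so, is the limit equal to 4?

\end{document}
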